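# The Limits of the AgraSSt Look-up Table: Which Subgraph Counts Learn and Identify a Dense Bernoulli Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

AgraSSt assesses a graph generator through a table of conditional edge probabilities, indexed by change statistics that the user selects. We determine which finite families of connected subgraph counts can serve this purpose for the Bernoulli graph $\mathrm{ER}(p)$ with fixed $p\in(0,1)$. The unsmoothed look-up table is consistent from one graph if and only if the family is contained in one of six explicit families. This corrects an earlier consistency claim. Any non-star on five or more vertices makes the table memorise almost all of its input. For a clique, cycle or path on $v\ge5$ vertices, the number of $n$-vertex graphs that the table needs is $n^{v-9/2+o(1)}$.

We then construct generators that are far from $\mathrm{ER}(p)$ but have its table, exactly or asymptotically. As a result, just two families can be learned from one graph and also identify $\mathrm{ER}(p)$ up to quasirandomness: the four-cycle alone, and the four-cycle with the two-star.

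**MSC2020 Subject Classification.** 05C80, 60C05, 62G20

## 1 Introduction

A graph generator that is accessible only through samples has no explicit Stein operator. AgraSSt, due to Xu and Reinert (2022), supplies a substitute. The user chooses a statistic $t$, and a look-up table records how often a vertex pair $s$ is an edge for each value of the change statistic $\Delta_st$. The table replaces the conditional probabilities in the Glauber operator of Reinert and Ross (2019). The generator SteinGen (Reinert and Xu, 2024) fits the same table to a single graph.

The choice of $t$ is subject to two opposing demands. A fine statistic leaves too few observations in each cell, while a coarse statistic gives the same table to very different generators. Xu and Reinert note the first difficulty as a practical matter. However, Proposition A.2 in the revised arXiv version of their paper asserts that one Bernoulli graph suffices for consistency, and its proof addresses arbitrary connected subgraph counts. To our knowledge, the statistics that meet either demand have not been characterised.

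We work with dense Bernoulli graphs and finite families of connected subgraph counts, and obtain three results.

1. We classify the families whose table can be learned from one graph (Theorem 3.2). For every other family, a positive expected fraction of vertex pairs are alone in their cells.
2. We bound the number of graphs that the table needs for a single larger subgraph (Theorem 3.3). The exponents match for cliques, cycles and paths. The tool is an anticoncentration bound for change statistics (Theorem 3.1).
3. We show that a learnable family identifies the Bernoulli graph, up to quasirandomness, exactly when it contains the four-cycle (Theorem 3.5).

**Related work.** For unrooted connected subgraph counts, Fox, Kwan and Sauermann (2021) proved near-optimal anticoncentration. Local limit theorems are due to Berkowitz (2018), Sah and Sawhney (2022), and Sah, Sawhney and Zhu (2024). For rooted counts, Šileikis and Warnke (2022) study concentration and fluctuations at the scale of the standard deviation. We need point probabilities for the difference of two rooted counts in the same graph. Our proof adapts the decoupling and Taylor expansion method of Berkowitz and of Sah and Sawhney.

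The special role of the four-cycle goes back to Chung, Graham and Wilson (1989), and Grübel (2026) uses it to test homogeneity. The positive half of Theorem 3.5 is a short deduction from the Chung–Graham–Wilson theorem; the work lies in excluding the other families. Shapira and Tyomkyn (2021) used complete multipartite graphs to match all clique densities of $\mathrm{ER}(p)$. One of our examples is also complete multipartite, but matches a whole conditional distribution at every $n$. Li and Liu (2026) show that constant positive edge-rooted densities force quasirandomness. Our hypothesis differs from theirs: the rooted count may vary, but must carry no information about the root edge.

Section 2 fixes notation and Section 3 states the results. Section 4 draws consequences for AgraSSt, and Section 5 discusses scope. All proofs are in Appendix A.

## 2 Background: approximate Stein operators and look-up tables

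Fix $p\in(0,1)$ and let $n\to\infty$. A graph on $[n]$ is a vector $x\in\{0,1\}^N$, where $N=\binom n2$. Under $\mathrm{ER}(p)$ its entries are independent Bernoulli$(p)$ variables. Write $x^{(s,1)}$ and $x^{(s,0)}$ for $x$ with the pair $s$ present and absent, and set $\Delta_sf(x)=f(x^{(s,1)})-f(x^{(s,0)})$.

A *family* $\mathcal F$ is a fixed, finite, non-empty set of non-isomorphic connected graphs with at least three vertices each. The single edge is omitted because its change statistic is constant. Let $D_s^H(x)$ be the number of copies of $H$ in $x^{(s,1)}$ that contain $s$, and put $D_s=(D^H_s)_{H\in\mathcal F}$. Up to a scaling that does not affect the table, $D_s$ is the change statistic $\Delta_st$.

A *generator* is a vertex-exchangeable random graph $X$. Its *table* is
$$q(k)=\mathbb P(X_s=1\mid D_s(X)=k).$$
From independent samples $X_1,\dots,X_L$, the look-up estimate is
$$\widehat q_L(k)=\frac{\sum_{l,s}X_{l,s}\,\mathbb 1(D_s(X_l)=k)}{\sum_{l,s}\mathbb 1(D_s(X_l)=k)}.$$
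As in Xu and Reinert (2022), an empty cell receives the value $0$. Any table $g$ defines an operator
$$\mathcal A_gf(x)=\frac1N\sum_s\big(g(D_s(x))-x_s\big)\,\Delta_sf(x).\tag{1}$$
The AgraSSt statistic is the supremum of $|\mathcal A_gf(x)|$ over the unit ball of a reproducing kernel Hilbert space. The constant table $g\equiv p$ gives the Glauber operator $\mathcal A_p$ of $\mathrm{ER}(p)$.

We write $P_v$, $C_v$ and $K_v$ for the path, cycle and clique on $v$ vertices. The stars are $K_{1,r}$ with $r\ge2$, so the two-star is $P_3$. The *paw* is a triangle with a pendant edge, and the *diamond* is $K_4$ minus an edge. The connected four-vertex non-stars form the set
$$\mathcal Q=\{P_4,\ C_4,\ \text{paw},\ \text{diamond},\ K_4\}.$$
Each of them has a perfect matching.

## 3 Limits of the look-up table

### 3.1 Point probabilities of change statistics

Let $\rho(H)$ be the largest order of a connected component that can remain after deleting both ends of an edge of $H$. Members of $\mathcal Q$ have $\rho=2$. Cliques, cycles and paths on $v$ vertices have $\rho=v-2$.

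Every connected non-star with at least five vertices has $\rho\ge3$. Indeed, it has two disjoint edges, and a fifth vertex is adjacent to one of them. Delete the ends of the other.

**Theorem 3.1.** *Let $X\sim\mathrm{ER}(p)$ and let $H$ be connected with $\rho(H)\ge2$. For distinct pairs $s,u$, let $f$ be $D_s^H$ or $D^H_s-D^H_u$. Then*
$$\max_k\mathbb P(f(X)=k)\le n^{1/2-\rho(H)+o(1)}.$$

If $H$ has $v$ vertices, then $\operatorname{Var}f(X)=O(n^{2v-5})$. By Chebyshev's inequality, the exponent is therefore optimal when $\rho(H)=v-2$.

### 3.2 Estimation from one graph

Fit $\widehat q_1$ to $X\sim\mathrm{ER}(p)$ and set
$$\mathrm{Err}=\frac1N\sum_s|\widehat q_1(D_s(X))-p|.$$
By (1), this is the largest value of $|\mathcal A_{\widehat q_1}f(X)-\mathcal A_pf(X)|$ over functions with $|\Delta_sf|\le1$ for all $s$. We call $\mathcal F$ *learnable* if $\mathrm{Err}\to0$ in probability. A pair $s$ is *alone* if $D_u(X)\ne D_s(X)$ for all $u\ne s$. At such a pair the table simply returns $X_s$.

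**Theorem 3.2.** *For every fixed $p\in(0,1)$, a family is learnable if and only if it is contained in one of*
$$\{K_3\}\cup\{\text{all stars}\},\quad\{P_3,P_4\},\quad\{P_3,C_4\},\quad\{K_3,K_4\},\quad\{\text{paw}\},\quad\{\text{diamond}\}.$$
*For every other family, $\liminf_n\mathbb P(s\text{ is alone})>0$. This probability tends to $1$ if the family contains two members of $\mathcal Q$, or a non-star on at least five vertices.*

The boundary is not determined by subgraph size alone. For example, $\{P_3,C_4\}$ and $\{K_3,K_4\}$ are learnable, whereas $\{K_3,C_4\}$ and $\{P_3,K_4\}$ are not.

### 3.3 Estimation from many graphs

When AgraSSt assesses a generator, the fitted table is evaluated on a further graph.

**Theorem 3.3.** *Let $\mathcal F=\{H\}$, where $H$ is a connected non-star on $v\ge5$ vertices. Let $X,X_1,\dots,X_L$ be independent $\mathrm{ER}(p)$ graphs.*

*(a) If $L/n^{v-9/2}\to\infty$, then $\mathbb E|\widehat q_L(D_s(X))-p|\to0$.*

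*(b) If $L\le n^{\rho(H)-5/2-\varepsilon}$ for a fixed $\varepsilon>0$, then $\mathbb P(\widehat q_L(D_s(X))=0)\to1$.*

*In particular, the threshold is $L=n^{v-9/2+o(1)}$ whenever $\rho(H)=v-2$.*

### 3.4 Generators with the Bernoulli table

We now ask what an exactly known table reveals. A sequence of generators is *flat* for $\mathcal F$ if
$$\mathbb E|q(D_s)-p|=\sum_k\big|\mathbb E[(X_s-p)\mathbb 1(D_s=k)]\big|\longrightarrow0.\tag{2}$$
It is *$p$-quasirandom* if
$$n^{-2}\max_{A,B\subseteq[n]}\big|e(A,B)-p|A||B|\big|\longrightarrow0$$
in probability, where $e(A,B)$ counts adjacent ordered pairs in $A\times B$. We call $\mathcal F$ *identifying* if every flat sequence is $p$-quasirandom.

Two generators show that identification can fail exactly.

* **The Ewens graph.** Draw a permutation of $[n]$ with probability proportional to $(p/(1-p))^{\#\text{cycles}}$. Join two vertices when they lie in different cycles.
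* **The signed graph.** Fix $0<\varepsilon<\min(p,1-p)$. Independently give each vertex $w$ one of two sides and a sign $\sigma_w=\pm1$, both uniformly. Given these labels, edges are independent. They have probability $p$ within a side and $p+\varepsilon\sigma_w\sigma_{w'}$ across sides.

**Proposition 3.4.** *For every $n$, the Ewens graph has $q(k)=p$ at every attainable $k$, for any family of cliques. The signed graph has full support and $q\equiv p$ for any family of stars and triangles. Neither sequence is $p$-quasirandom.*

Further constructions handle $P_4$, the paw and the diamond, and lead to our main result.

**Theorem 3.5.** *For every fixed $p\in(0,1)$, the families that are both learnable and identifying are exactly $\{C_4\}$ and $\{P_3,C_4\}$.*

## 4 Implications for AgraSSt

### 4.1 Fitting the table to one graph

Suppose that $\mathcal F$ contains a non-star on at least five vertices and $X\sim\mathrm{ER}(p)$. By Theorem 3.1, each cell is non-empty with probability at most $n^{-1/2+o(1)}$. The convergence $\widehat q_1(k)\to p$ in Proposition A.2 of Xu and Reinert (2022) therefore fails along every deterministic sequence $k=k_n$.

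If some $H\in\mathcal F$ has $\rho(H)\ge5$, as $C_7$ and $K_7$ do, a union bound shows that *all* pairs are alone with probability $1-n^{-1/2+o(1)}$ or more. On that event, (1) vanishes at $X$ for the table fitted to $X$. AgraSSt is then zero for every kernel, and SteinGen started at $X$ never changes an edge.

### 4.2 Interpreting the table

The proof of Proposition 3.4 covers every statistic of the other edges at the two ends of $s$. This includes the degree sum, degree pair and common-neighbour statistics used by Xu and Reinert. With any of them, the signed graph has exactly the operator $\mathcal A_p$, so even a perfectly estimated table cannot reveal its block structure.

The only stationary law of $\mathcal A_p$ is $\mathrm{ER}(p)$. Hence the identity $\mathbb E[\mathcal A_qf(X)]=0$ in their Theorem 3.2 cannot hold for all $f$ without a further assumption on the statistic.

These conclusions concern the operator and criticism based on its table. The Monte Carlo test is calibrated on generated graphs, and may still gain power through its kernel.

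## 5 Discussion and future directions

Among connected subgraph counts, only the four-cycle lets an unsmoothed table both be learned from one dense Bernoulli graph and identify it. Several questions remain.

(i) Theorems 3.2 and 3.3 concern the look-up table, not binned or smoothed estimators. The counterexamples to identification concern the true table, so better estimation does not remove them.

(ii) We do not treat sparse graphs, other target models, or the global edge-density statistic that AgraSSt also uses.

(iii) Theorem 3.3 leaves a gap when $\rho(H)<v-2$, for example for the tree with two adjacent centres and two leaves at each.

(iv) We have not classified the identifying families that are not learnable.

## References

R. Berkowitz (2018). A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.

F. Chung, R. Graham and R. Wilson (1989). Quasi-random graphs. *Combinatorica* 9, 345–362.

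C.-G. Esseen (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5, 210–216.

J. Fox, M. Kwan and L. Sauermann (2021). Anticoncentration for subgraph counts in random graphs. arXiv:1905.12749.

R. Grübel (2026). Tests of graph homogeneity, subgraph counts, and quasirandomness. arXiv:2609.02214.

H. Li and X. Liu (2026). Forcing quasirandomness via rooted $F$-densities. arXiv:2608.08679.

R. O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.

G. Reinert and N. Ross (2019). Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.* 29, 3201–3229.

G. Reinert and W. Xu (2024). SteinGen: generating fidelitous and diverse graph samples. arXiv:2403.18578.

A. Sah and M. Sawhney (2022). Local limit theorems for subgraph counts. arXiv:2006.11369.

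A. Sah, M. Sawhney and D. Zhu (2024). Local limit theorem for joint subgraph counts. arXiv:2412.09535.

A. Shapira and M. Tyomkyn (2021). Quasirandom graphs and the pantograph equation. arXiv:2101.08173.

M. Šileikis and L. Warnke (2022). Counting extensions revisited. arXiv:1911.03012.

W. Xu and G. Reinert (2022). AgraSSt: approximate graph Stein statistics for interpretable assessment of implicit graph generators. arXiv:2203.03673.

## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ may depend on $p$ and $\mathcal F$. In Sections A.1–A.5, $X\sim\mathrm{ER}(p)$.

Put $\chi_e=(X_e-p)/\sqrt{p(1-p)}$. The products $\chi_F=\prod_{e\in F}\chi_e$ over edge sets $F$ are orthonormal. Let $\nu_s(F)$ be the number of vertices of $F$ outside $s$.

If $H$ has $m+2$ vertices, expanding each copy of $H$ gives
$$D_s^H=\sum_Fa_s(F)\chi_F,\qquad0\le a_s(F)\le Cn^{m-\nu_s(F)}.\tag{3}$$
Here $a_s(F)=0$ if $s\in F$. Otherwise $a_s(F)$ is a positive constant, depending on $|F|$, times the number of copies of $H$ in $K_n$ containing $F\cup\{s\}$. In particular, $a_s(F)\asymp n^{m-\nu_s(F)}$ when $F\cup\{s\}$ embeds in $H$. There are $O(n^r)$ sets with $\nu_s(F)=r$, so
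$$\operatorname{Var}D_s^H=O(n^{2m-1}).\tag{4}$$

We use three standard facts.

* **(F1)** A polynomial $P$ of bounded degree in independent Bernoulli$(p)$ variables satisfies $\|P\|_h\le C_h\|P\|_2$ for every fixed $h\ge2$ (O'Donnell, 2014, Theorem 10.21).
* **(F2)** For any real random variable $Y$ and $T>0$, we have $\sup_k\mathbb P(Y=k)\le CT^{-1}\int_{-T}^T|\mathbb Ee^{\mathrm i\theta Y}|\,d\theta$ (Esseen, 1966).
* **(F3)** The point probabilities of $\mathrm{Bin}(M,p)$ are $O(M^{-1/2})$, and consecutive ones differ by $O(M^{-1})$. A multinomial with $M$ trials and four fixed positive class probabilities has point probabilities $O(M^{-3/2})$.

**Lemma A.1.** *Let $V$ be a sum of at most $M$ independent, uniformly bounded random vectors in $\mathbb Z^d$. Suppose the summands split into two groups whose sums each have point probabilities at most $\beta$. Then*
$$\mathbb P(V=k)\le C\beta\exp(-c|k-\mathbb EV|^2/M).$$

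*Proof.* If $V=k$, one of the two sums is at least $|k-\mathbb EV|/2$ from its mean. Bound this event by Hoeffding's inequality. Given that sum, the other must take one specified value. ∎

### A.2 Proof of Theorem 3.1

Write $\rho=\rho(H)$, $m=v(H)-2$ and $\varphi(\theta)=\mathbb Ee^{\mathrm i\theta f}$. Let $s=\{i,j\}$ with $j\notin u$, and fix $0<\delta<1/(12m)$. Call a quantity *negligible* if it is $O(n^{-A})$ for every $A$, uniformly over the stated range.

Choose an edge of $H$ and a remaining component that attain $\rho$. Since $H$ is connected, we can name one end of the edge $h_0$ and list the component as $h_1,\dots,h_\rho$ with the following properties. The vertex $h_1$ is adjacent to $h_0$. For $a\ge2$, the vertex $h_a$ is adjacent to some $h_{\pi(a)}$ with $1\le\pi(a)<a$.

**Step 1: decoupling.** Fix $1\le r\le\rho$ and positive integers $J,b$ with $Jrb\le n-4$. Take disjoint sets $U_a^g$ of size $b$ outside $s\cup u$, for $a\le r$ and $g\le J$. We call $\bigcup_aU^g_a$ the $g$th *group*, and put $U_a=\bigcup_gU_a^g$. Define disjoint blocks of pairs
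$$B_1=\{j\}\times U_1,\qquad B_a=\bigcup_gU^g_a\times U^g_{\pi(a)}\quad(2\le a\le r).$$

Take two independent copies of the variables in each block. For $\omega\in\{0,1\}^r$, let $X^\omega$ use copy $\omega_a$ on $B_a$ and common variables elsewhere. Set $\tilde f=\sum_\omega(-1)^{|\omega|}f(X^\omega)$. Applying Cauchy–Schwarz once for each block gives
$$|\varphi(\theta)|^{2^r}\le\mathbb Ee^{\mathrm i\theta\tilde f}.\tag{5}$$

The alternating sum maps $\chi_F$ to
$$\tilde\chi_F=\chi_{F\setminus\bigcup_aB_a}\prod_{a\le r}\big(\chi^0_{F\cap B_a}-\chi^1_{F\cap B_a}\big).$$
This is zero unless $F$ meets every block. The non-zero $\tilde\chi_F$ are centred and orthogonal, with squared norm $2^r$.

A surviving $F$ has a vertex in each $U_a$, so $\nu_s(F)\ge r$. If equality holds, it has exactly one vertex in each $U_a$. These vertices lie in a single group, because $F$ meets $B_2,\dots,B_r$. Let $V_g$ be the sum of $a_s(F)\tilde\chi_F$ over such $F$ in group $g$, and write
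$$\tilde f=V_1+\dots+V_J+\Lambda.$$

The $V_g$ use disjoint sets of variables and are identically distributed. Their variance satisfies
$$\sigma^2:=\mathbb EV_1^2\asymp b^rn^{2(m-r)}.\tag{6}$$
The upper bound follows from (3). The lower bound comes from the $b^r$ trees in the group with exactly one edge in each block. Each of these, together with $s$, embeds in $H$.

The terms of $\Lambda$ arising from $D_s^H$ have $\nu_s(F)>r$. Those arising from $D_u^H$ have $\nu_u(F)>r$, because they also contain $j$. In either case, at most $C(Jb)^rn^{r'-r}$ surviving sets have $r'$ vertices outside the root pair. By (3) and orthogonality,
$$\|\Lambda\|_2^2\le C(Jb)^r\sum_{r'>r}n^{r'-r}n^{2(m-r')}\le CJ^r\sigma^2/n.\tag{7}$$

**Step 2: removing the remainder.** Put $\psi(\theta)=\mathbb Ee^{\mathrm i\theta V_1}$. We claim that $\varphi(\theta)$ is negligible if $|\theta|\le1$, $J\to\infty$, and
$$|\theta|\,\|\Lambda\|_2\le Cn^{-\delta},\qquad|\psi(\theta)|^J\le e^{-cn^\delta}.\tag{8}$$

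Replace $e^{\mathrm i\theta\Lambda}$ in (5) by its Taylor polynomial of degree $2h-1$. By (F1), the expected error is $O_h(n^{-2h\delta})$. The polynomial consists of $n^{O_h(1)}$ monomials with coefficients of size at most $n^{O_h(1)}$. Each monomial shares variables with only $O_h(1)$ of the $V_g$. Its expectation against $e^{\mathrm i\theta\sum_gV_g}$ is therefore $O_h(|\psi(\theta)|^{J/2})$. Since $h$ is arbitrary, the claim follows.

**Step 3: large frequencies.** Let $2\le r\le\rho$ and
$$|\theta|\in I_r=\big[n^{r/2-m+(2r-1)\delta},\ n^{r-m-\delta}\big].$$
Take $J=\lceil n^{3\delta}\rceil$ and $b=\lceil(n^{r-m-\delta}/|\theta|)^{2/r}\rceil$. Then $b\le\lceil n^{1-4\delta}\rceil$, so the groups fit in $[n]$. By (6), $|\theta|\sigma\asymp n^{-\delta}$.

By (F1), $\mathbb E|V_1|^3\le C\sigma^3$, and hence $|\psi(\theta)|\le1-cn^{-2\delta}$. Also $J^r\le n$. Together with (7), this verifies (8).

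Consecutive intervals $I_r$ overlap. Thus $\varphi$ is negligible for $n^{1-m+3\delta}\le|\theta|\le n^{\rho-m-\delta}$.

**Step 4: small frequencies.** Let $|\theta|\le n^{1-m+3\delta}$. Take $r=b=1$ and $J=\lfloor n^{1-8\delta}\rfloor$. Equations (6) and (7) give the first condition in (8). If $U_1^1=\{w\}$, then
$$V_1=(\chi^0_{jw}-\chi^1_{jw})\big(a_s(\{jw\})+a_s(\{iw,jw\})\chi_{iw}\big).$$
This equals $0$ with probability bounded below. It also equals some $\lambda\asymp n^{m-1}$ with probability bounded below, namely when $X_{iw}=X^0_{jw}=1$ and $X^1_{jw}=0$. Consequently
$$|\psi(\theta)|\le1-c\operatorname{dist}(\theta\lambda/2\pi,\mathbb Z)^2.$$

So (8) holds unless this distance is below $n^{-1/2+5\delta}$. The exceptional frequencies form $O(n^{3\delta})$ intervals, each of length $O(n^{1/2-m+5\delta})$.

Applying (F2) with $T=n^{\rho-m-\delta}$ now gives $\max_k\mathbb P(f=k)=O(n^{1/2-\rho+9\delta})$. Since $\delta$ can be arbitrarily small, the theorem follows. ∎

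### A.3 Change statistics on four vertices

For $s=\{i,j\}$ with $i<j$, define
$$\xi_s=\sum_{w\notin s}(X_{iw},\,X_{jw},\,X_{iw}X_{jw}).$$
For a value $\xi=(\xi_1,\xi_2,\xi_3)$, put $\bar\xi=(\xi-\mathbb E\xi_s)/\sqrt n$ and let $|\bar\xi|$ be its maximum norm. When $\xi_s=\xi$,
$$D_s^{K_3}=\xi_3,\qquad D_s^{K_{1,r}}=\binom{\xi_1}{r-1}+\binom{\xi_2}{r-1}.\tag{9}$$

If $H$ has $\iota$ induced two-stars and $\tau$ triangles, define
$$\ell_H(\xi)=p\iota\,(\xi_1+\xi_2)+3\tau\,\xi_3.$$
The values we need are as follows.

| $H$ | $P_3$ | $P_4$ | $C_4$ | $K_3$ | $K_4$ | paw | diamond |
|---|---|---|---|---|---|---|---|
| $(\iota,\tau)$ | (1,0) | (2,0) | (4,0) | (0,1) | (0,4) | (2,1) | (2,2) |

For disjoint pairs $s,u$, let $\mathcal R$ consist of all edge indicators meeting $s\cup u$. The *type* of a vertex outside $s\cup u$ is its neighbourhood in $s\cup u$. Call $\mathcal R$ *good* if each of the 16 types occurs at least $cn$ times. For small $c$, this fails with exponentially small probability.

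**Lemma A.2.** *Let $H\in\mathcal Q$ and let $s,u$ be disjoint.*

*(i) We have $D_s^H=\mathrm{const}+\kappa_n\ell_H(\xi_s)+\zeta_s$, with $\kappa_n\asymp n$ and $\mathbb E\zeta_s^2=O(n^2)$.*

*(ii) Given a good $\mathcal R$,*
$$D^H_s-D^H_u=\lambda_0+\sum_{e\cap(s\cup u)=\emptyset}\lambda_eX_e.$$
*The $\lambda_e$ are bounded integers, and at least $cn^2$ of them equal $1$. Flipping $X_s$ changes only $\lambda_0$, by $O(1)$.*

*(iii) The conditional mean $\mu=\mathbb E[D_s^H-D_u^H\mid\mathcal R]$ satisfies*
$$|\mu-\kappa_n\ell_H(\xi_s-\xi_u)|\le Cn(1+|\bar\xi_s|^2+|\bar\xi_u|^2).$$

*Proof.* (i) Let $M$ be the number of copies of $H$ in $K_n$. A given two-star lies in $M(\iota+3\tau)/(3\binom n3)$ copies, and a given triangle lies in $M\tau/\binom n3$. Put $y_e=X_e-p$ and $\kappa_n=p^{e(H)-3}M/(3\binom n3)$. The terms of (3) with $\nu_s(F)=1$ sum to
$$\kappa_n\sum_{w\notin s}\big[p(\iota+3\tau)(y_{iw}+y_{jw})+3\tau y_{iw}y_{jw}\big]=\kappa_n\ell_H(\xi_s)+\mathrm{const}.$$
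Let $\zeta_s$ collect the terms with $\nu_s(F)=2$. There are $O(n^2)$ of them, with bounded coefficients.

(ii) A copy through $s$ or $u$ contains at most one edge disjoint from $s\cup u$. This gives linearity, with $\lambda_e$ determined by the types of the ends of $e$.

Since $H$ has a perfect matching, there are types for $w,w'$ with the following two properties. Neither vertex has a neighbour in $u$. Adding $s$ and $ww'$ to the edges between $s$ and $\{w,w'\}$ produces exactly $H$. Then $ww'$ has coefficient $1$ in $D_s^H$ and $0$ in $D_u^H$.

Finally, $X_s$ enters only through copies on the vertex set $s\cup u$.

(iii) Conditioning $\zeta_s$ on $\mathcal R$ retains the terms in which every edge meets $s\cup u$. Those containing a vertex of $u$ contribute $O(n)$. The others have the form $\phi(w)\phi'(w')$, where $\phi(w)$ is one of $\chi_{iw}$, $\chi_{jw}$, $\chi_{iw}\chi_{jw}$, and likewise for $\phi'$. Their coefficients are bounded and do not depend on $w\ne w'$.

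Each sum $\sum_w\phi(w)$ is $O(1+\sqrt n|\bar\xi_s|)$, and the diagonal $w=w'$ contributes $O(n)$. The same argument applies to $\zeta_u$. ∎

By Lemma A.1, (F3) and part (ii), a good $\mathcal R$ satisfies
$$\mathbb P(D_s^H=D_u^H\mid\mathcal R)\le Cn^{-1}e^{-c\mu^2/n^2}.\tag{10}$$

### A.4 Proof of Theorem 3.2

**Step 1: a criterion for learnability.** Put $W_k=\sum_s(X_s-p)\mathbb 1(D_s=k)$, so that $\mathrm{Err}=N^{-1}\sum_k|W_k|$. Merging cells cannot increase this quantity. We may therefore replace a statistic by a finer one.

Let $\Gamma_{su}=\mathbb E[(X_s-p)(X_u-p)\mathbb 1(D_s=D_u)]$. For any set $\mathcal K$ of values, Cauchy–Schwarz gives
$$\mathbb E\,\mathrm{Err}\le\mathbb P(D_s\notin\mathcal K)+\frac1N\Big(|\mathcal K|\sum_{s,u}\Gamma_{su}\Big)^{1/2}.\tag{11}$$
It suffices to establish two properties:

* For each $\eta>0$, some set $\mathcal K$ of size $O_\eta(n^{3/2})$ has probability at least $1-\eta$.
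* We have $\sum_{s,u}\Gamma_{su}=O(n^2)$.

Then (11) is at most $\eta+O_\eta(n^{-1/4})$. The terms with $s=u$ always contribute $O(n^2)$.

**Step 2: stars and triangles.** By (9), we may use $\xi_s$ in place of $D_s$. Its coordinates have variance $O(n)$, so Chebyshev's inequality provides $\mathcal K$.

For disjoint $s,u$, the variable $X_s$ is independent of $(X_u,\xi_s,\xi_u)$. Hence $\Gamma_{su}=0$.

For $s=\{i,j\}$ and $u=\{i,j'\}$, expose all edges except those from $j$ to vertices outside $s\cup u$. This determines $\xi_u$. The equation $\xi_s=\xi_u$ then fixes how many unexposed edges go to neighbours of $i$, and how many go to non-neighbours. These counts are independent binomials. Apart from an event of exponentially small probability, each has at least $cn$ trials. Thus $\Gamma_{su}=O(1/n)$ for each of the $O(n^3)$ choices of $(s,u)$.

**Step 3: the other five families.** Let $H$ be the member of $\mathcal Q$ in the family. For the paw and the diamond, (4) provides $\mathcal K$.

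In each of the three remaining families, the three-vertex statistic has variance $O(n)$. By the values of $(\iota,\tau)$, it determines $\ell_H(\xi_s)$. By Lemma A.2(i), it therefore determines $D_s^H$ up to an error of $L^2$ norm $O(n)$. So $O_\eta(\sqrt n\cdot n)$ cells suffice.

Pairs $s\ne u$ that share a vertex contribute at most $n^3\cdot n^{-3/2+o(1)}$, by Theorem 3.1.

For disjoint pairs, flipping $X_s$ changes none of $\xi_s$, $\xi_u$ and the types. By Lemma A.2(ii), for good $\mathcal R$ the difference $D_s^H-D_u^H$ has an independent binomial summand with at least $cn^2$ trials. By (F3), the flip changes $\mathbb P(D_s=D_u\mid\mathcal R)$ by $O(n^{-2})$. Averaging over $X_s$ gives $\Gamma_{su}=O(n^{-2})$. This proves sufficiency.

**Step 4: reducing the converse.** If $\mathcal F$ contains a non-star on at least five vertices, Theorem 3.1 gives
$$\mathbb P(s\text{ is not alone})\le Nn^{-5/2+o(1)}\to0.$$

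Any other family outside the list contains some $H\in\mathcal Q$ and a second graph $H'$ of one of these kinds:

(a) $H'\in\mathcal Q$;

(b) $H'\in\{P_3,K_3\}$, with $\ell_{H'}$ not proportional to $\ell_H$;

(c) $H'=K_{1,r}$ with $r\ge3$.

A pair that is alone for a subfamily is alone for the family, so take $\mathcal F=\{H,H'\}$. By Theorem 3.1, the probability that $s$ shares its cell with an intersecting pair is at most $n^{-1/2+o(1)}$. Only disjoint pairs $u$ remain.

**Step 5: case (a).** Order the graphs so that $e(H)\le e(H')$. Given a good $\mathcal R$, the vector $D_s-D_u$ is linear in the remaining edges. The types chosen for $H$ in Lemma A.2(ii) give the coefficient vector $(1,0)$, because $H'\not\subseteq H$. The types chosen for $H'$ give a vector with second coordinate $1$.

Each of these two linearly independent vectors occurs at least $cn^2$ times. Lemma A.1 and (F3) yield
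$$\mathbb P(D_s=D_u\mid\mathcal R)\le Cn^{-2}e^{-c\mu^2/n^2}.$$
The variable $\ell_H(\xi_s-\xi_u)/\sqrt n$ has a non-degenerate normal limit. By Lemma A.2(iii), $|\mu|/n\to\infty$ in probability. Hence $\mathbb P(D_s=D_u)=o(n^{-2})$, and $s$ is alone with probability tending to $1$.

**Step 6: cases (b) and (c).** Here we look for singleton cells in a tail of the distribution. For a constant $A\ge2$, let
$$E_A=\{\bar\xi_s\in[A,2A]^3\}.$$
By the central limit theorem, $\mathbb P(E_A)$ has a positive limit. Below, $c$ and $C$ do not depend on $A$.

Fix a value of $\xi_s$ in $E_A$. Let $\Xi$ be the set of values $\xi$ with $|\bar\xi|\le\log n$ that give the same $H'$-statistic as $\xi_s$ in (9).

In case (c), expand $\binom z{r-1}$ about $z=p(n-2)$. Its first derivative there has order $n^{r-2}$, and its second derivative is $O(n^{r-3})$. Every $\xi\in\Xi$ therefore satisfies
$$|(\xi_1+\xi_2)-(\xi_{s,1}+\xi_{s,2})|\le C(|\bar\xi|^2+|\bar\xi_s|^2).\tag{12}$$
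In case (b), one of $\xi_1+\xi_2$ and $\xi_3$ agrees exactly with its value at $s$. In both cases, for large $n$, every $\xi\in\Xi$ has $|\bar\xi|\ge A/2$, and hence $|\bar\xi_s|\le4|\bar\xi|$.

By Lemma A.2(iii), when $\xi_u=\xi\in\Xi$ the exponential in (10) is at most
$$\omega(\xi)=\exp\Big(-c\big(|\ell_H(\xi-\xi_s)|-C|\bar\xi|^2\big)_+^2\Big).$$
We claim that, for $t\ge1$,
$$\sum_{\xi\in\Xi,\ |\bar\xi|\le t}\omega(\xi)\le Ct^3\sqrt n.\tag{13}$$

In case (b), one of $\xi_1+\xi_2$ and $\xi_3$ is fixed, and the other has a non-zero coefficient in $\ell_H$. Summing over the latter gives $O(t^2)$. There are $O(t\sqrt n)$ choices of $\xi_1-\xi_2$.

In case (c), (12) leaves $O(t^2)$ choices of $\xi_1+\xi_2$. Each permits at most two pairs $(\xi_1,\xi_2)$, since $\binom z{r-1}$ is strictly convex for $z\ge r$. There are $O(t\sqrt n)$ choices of $\xi_3$. This proves (13).

Given the edges meeting $s$, the vector $\xi_u$ is a bounded shift of a sum of $n-4$ independent vectors that encode a four-class multinomial. By Lemma A.1 and (F3),
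$$\mathbb P(\xi_u=\xi\mid\xi_s)\le Cn^{-3/2}e^{-c|\bar\xi|^2}.$$
The events that $\mathcal R$ is not good or that $|\bar\xi_u|>\log n$ have probability $o(n^{-2})$. Summing over the shells $t-1<|\bar\xi|\le t$ with (10) and (13), we obtain
$$\mathbb P(D_u=D_s\mid E_A)\le Cn^{-2}\sum_{t\ge A/2}t^3e^{-c(t-1)^2}+o(n^{-2}).$$

Choose $A$ so large that this is at most $1/(4N)$ for large $n$. Together with Step 4, this gives $\mathbb P(s\text{ is alone})\ge\mathbb P(E_A)/2$ for large $n$.

Finally, $\mathbb E\,\mathrm{Err}\ge\min(p,1-p)\,\mathbb P(s\text{ is alone})$ and $\mathrm{Err}\le1$. So no family outside the list is learnable. ∎

### A.5 Proof of Theorem 3.3

(a) Put $\pi_k=\mathbb P(D_s=k)$. Let $\widehat\pi_k$ be the fraction of the $LN$ training pairs in cell $k$, and set $\widehat w_k=\widehat\pi_k(\widehat q_L(k)-p)$. Then
$$\pi_k|\widehat q_L(k)-p|\le|\widehat w_k|+|\widehat\pi_k-\pi_k|.$$
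Both $\widehat w_k$ and $\widehat\pi_k-\pi_k$ are averages of $L$ independent centred variables. For either one, the sum of the variances over $k$ is at most
$$\frac1{LN^2}\sum_{s,u}\mathbb P(D_s=D_u)\le\frac2{LN}$$
for large $n$, by Theorem 3.1 and $\rho(H)\ge3$. Cauchy–Schwarz gives
$$\mathbb E|\widehat q_L(D_s(X))-p|\le\mathbb P(D_s\notin\mathcal K)+2\sqrt{2|\mathcal K|/(LN)}.$$
By (4), the first term can be made smaller than any fixed $\eta>0$ with $|\mathcal K|=O_\eta(n^{v-5/2})$. The second term then tends to $0$.

(b) By independence and Theorem 3.1, the cell $D_s(X)$ contains a training pair with probability at most $LNn^{1/2-\rho(H)+o(1)}$. This tends to $0$. ∎

### A.6 Proof of Proposition 3.4

Let $s=\{i,j\}$.

**The Ewens graph.** We use the classical split–merge property of permutations. Composition with the transposition $(i\,j)$ is an involution. It splits a cycle containing both $i$ and $j$, or merges their two cycles, and leaves every other cycle unchanged.

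The common neighbourhood of $i$ and $j$ is the union of those other cycles. Its induced graph is thus unchanged, and it determines every $D_s^{K_r}$. In each orbit of the involution, the permutation with $X_s=1$ has one more cycle. Its weight is $p/(1-p)$ times that of its partner, so $q(k)=p$.

The graph is complete multipartite, so no three vertices span exactly one edge. In a $p$-quasirandom graph a positive fraction of triples do so (Chung, Graham and Wilson, 1989).

**The signed graph.** Let $\mathcal N=(X_{iw},X_{jw})_{w\notin s}$ and condition on the sides of all vertices. If $i$ and $j$ are on the same side, then $X_s$ is Bernoulli$(p)$ and independent of $\mathcal N$.

Otherwise, each $w$ shares a side with exactly one of $i,j$. Averaging over $\sigma_w$ shows that, given $\sigma_i$, $\sigma_j$ and $X_s$, the entries of $\mathcal N$ are independent Bernoulli$(p)$ variables. Averaging over $\sigma_i$ shows that $X_s$ has mean $p$. In both cases,
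$$\mathbb E[X_s\mid\mathcal N]=p.\tag{14}$$

Star and triangle statistics are functions of $\mathcal N$, so $q\equiv p$. All edge probabilities lie in $(0,1)$, which gives full support. The edge density between the positive vertices of the two sides tends to $p+\varepsilon$, which rules out quasirandomness. ∎

### A.7 Proof of Theorem 3.5

**Step 1: families containing $C_4$ are identifying.** Take a flat sequence with adjacency matrices $M$. Put
$$d=n^{-2}\,\mathbf 1^\top M\mathbf 1,\qquad\alpha=n^{-1}(\operatorname{tr}M^4)^{1/4}.$$
The operator norm of $M$ is at most $\alpha n$. Hence $d\le\alpha\le1$ and $n^{-4}\mathbf 1^\top M^3\mathbf 1\le\alpha^3$.

By (2), $\mathbb Ed\to p$ and $\mathbb E[(X_s-p)D_s^{C_4}]=o(n^2)$. Also $D^{C_4}_{\{i,j\}}=(M^3)_{ij}+O(n)$. Summing over pairs gives
$$\mathbb E\alpha^4\le p\,\mathbb E\alpha^3+o(1).$$
Since $\mathbb E\alpha\ge p-o(1)$, it follows that $\mathbb E[(\alpha^3-p^3)(\alpha-p)]\le o(1)$. Thus $\alpha\to p$ in probability. As $d\le\alpha$ and $\mathbb Ed\to p$, also $d\to p$ in probability.

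The theorem of Chung, Graham and Wilson (1989) states that edge density $p+o(1)$ and four-cycle density $p^4+o(1)$ imply $p$-quasirandomness. This proves the step.

By (2), flatness passes to subfamilies. In view of Theorem 3.2 and the Ewens graph, it remains to construct flat, non-quasirandom sequences for $\{P_4,K_3\}\cup\{\text{stars}\}$, for the paw, and for the diamond.

**Step 2: a smoothing construction.** Put $z=\lceil n^{0.9}\rceil$. Start from a *base graph* on $n-z$ vertices with i.i.d. labels from a fixed finite distribution. Given the labels, its edges are independent, with probabilities determined by the labels of their ends and bounded away from $0$ and $1$.

Add a set $Z$ of $z$ vertices, each joined to every base vertex. Inside $Z$, place $T$ edges, where $T$ is independent and uniform on $\{0,\dots,\binom z2\}$. Finally, relabel all vertices uniformly. Call the result the *padded* graph.

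Only $o(n^2)$ pairs meet $Z$. Padding therefore does not affect quasirandomness, and it suffices to check (2) for a base pair $s=\{i,j\}$.

For $H\in\mathcal Q$, we have $D_s^H=Y+gT$. Here $Y$ is the count when $Z$ contains no edges, and $g\ge1$ is the number of copies of $H$ in $K_4$ containing a given perfect matching. Let $y$ be the conditional mean of $Y$ given the labels of $i,j$. Let $\mathsf U_y$ be the uniform law on the integers in $[y,y+g\binom z2]$. Let $\mathcal G$ consist of all labels and all edge indicators meeting $s$. We claim that
$$\mathbb E\,d_{TV}\big(\mathcal L(D_s^H\mid\mathcal G),\ \mathsf U_y\big)\to0.\tag{15}$$

Write $Y$ as a sum of bounded terms indexed by the other two vertices of a copy. Given the labels of $i,j$, terms with disjoint indices are independent. Hence $\mathbb E|Y-y|=O(n^{3/2})=o(z^2)$.

Let $Y'$ be the integer in $[y,y+g)$ congruent to $Y$ modulo $g$. Given the base graph, the laws of $Y+gT$ and $Y'+gT$ differ by $O((|Y-y|+1)/z^2)$ in total variation.

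Given $\mathcal G$, the variable $Y$ is an integer affine function of independent edges. With probability $1-o(1)$, at least $cn^2$ of its coefficients equal $1$, as in Lemma A.2(ii). It is then asymptotically uniform modulo $g$. This proves (15).

**Step 3: the path $P_4$, with stars and triangles.** Pad the signed graph and take $H=P_4$. We first check that $y$ does not depend on the labels of $i,j$.

From a copy of $P_4$ through $s$, remove $s$ and the edges meeting $Z$, whose indicators in $Y$ are deterministic. What remains is a forest in which each component contains at most one end of $s$. Repeatedly remove a leaf outside $s$ and average over its sign. Each removal contributes the factor $p$, whatever the other labels are.

So $\mathsf U_y$ is a fixed law. By (15), we may replace $D_s^{P_4}$ in (2) by an independent variable, at cost $o(1)$. The other coordinates are functions of $\mathcal N$. By (14), the resulting sum is zero. The padded signed graph is therefore flat, and it is not $p$-quasirandom.

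**Step 4: the paw and the diamond.** Let $H$ be either graph, with $e$ edges. Let $M_n$ be the number of its copies through $s$ in $K_n$.

As a first base graph, take independent uniform signs and edge probabilities $p-\varepsilon\sigma_w\sigma_{w'}$. Write $y_\pm$ for the value of $y$ when $\sigma_i\sigma_j=\pm1$. For each copy avoiding $Z$, expand the product of its edge probabilities, omitting $s$, in powers of $\varepsilon$. Average over the two signs outside $s$.

A term survives only if both of these vertices have even degree in its edge set. No single edge qualifies. Two edges qualify exactly when they form a path from $i$ to $j$. As $H$ contains a triangle, a positive fraction of copies contain such a path. Thus, for some constant $\gamma>0$,
$$y_\pm/M_n=p^{e-1}\pm\gamma\varepsilon^2+O(\varepsilon^3)+o(1).$$
Fix $\varepsilon$ so small that the limits of $y_-/M_n$ and $y_+/M_n$ lie in $(0,p^{e-1})$ and $(p^{e-1},1)$, respectively.

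For the base graph $\mathrm{ER}(a)$, the corresponding mean $y(a)$ is continuous in $a$, and $y(a)/M_n=a^{e-1}+o(1)$ uniformly. We can therefore choose $a_\pm=a_\pm(n)$ with $y(a_\pm)=y_\pm$ exactly. Then $a_-$ converges to a point of $(0,p)$, and $a_+$ to a point of $(p,1)$.

By (15), the signed measures $k\mapsto\mathbb E[(X_s-p)\mathbb 1(D_s^H=k)]$ of the three padded graphs are
$$\tfrac\varepsilon2(\mathsf U_{y_-}-\mathsf U_{y_+}),\qquad(a_+-p)\,\mathsf U_{y_+},\qquad-(p-a_-)\,\mathsf U_{y_-},$$
each up to $o(1)$ in $\ell^1$. Mix the three generators with weights proportional to
$$1,\qquad\frac{\varepsilon}{2(a_+-p)},\qquad\frac{\varepsilon}{2(p-a_-)}.$$
The signed measures cancel, so the mixture satisfies (2).

The first component has density tending to $p+\varepsilon$ between its two sign classes. The other two have edge density bounded away from $p$. The mixture is therefore not $p$-quasirandom.

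Thus no learnable family without $C_4$ is identifying. By Theorem 3.2, the learnable families containing $C_4$ are $\{C_4\}$ and $\{P_3,C_4\}$, and Step 1 applies to both. ∎
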